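# Trading Labels for Unlabeled Data in Multi-environment Invariance Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariance learning separates stable predictors from spurious ones by comparing regressions across environments. When outcomes are expensive, one would like unlabeled covariates to carry part of this comparison. The existing guarantee for missing outcomes, however, needs more labels than covariates, however large the unlabeled sample is. In this work, we determine how many labels unlabeled data can replace. Consider a fixed number of environments, $p$ covariates, a heterogeneity gap $\delta$, and $N\gtrsim p\log p$ observations per environment. We prove that the number of labels per environment needed to keep every invariant variable and discard every spurious one is, up to constant factors,

$$
\frac{\log p}{\delta}+\frac{g}{\delta}\Big(1+\frac{p}{N\delta}\Big),\qquad g=\min\{p,1/\delta\}.
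$$

No sparsity, minimum signal strength or imputation model is needed. For a small fixed gap, unlabeled data reduce the requirement from at least $\sqrt p$ labels to $\log p$, even when every regression is exactly linear and Gaussian. We also obtain the optimal label requirement for estimating the invariant coefficients and quantify the further gain from imputation. The lower bound embeds an error-correcting code in the invariant sets of two Gaussian environments.

## 1 Introduction

A predictor that relies on spurious associations can fail when the distribution shifts. Invariance learning addresses this by retaining only the relationships that several environments share. Peters et al. (2016) used this principle to infer the direct causes of an outcome, and Arjovsky et al. (2019) turned it into an objective for out-of-distribution generalization.

For linear models, Fan et al. (2024) introduced environment invariant linear least squares (EILLS) and proved finite-sample guarantees under a nearly minimal identification condition. Gu et al. (2025) showed that the underlying search is NP-hard, and Zhang et al. (2026) developed mixed-integer methods for a related criterion. Statistical lower bounds are known for invariant causal prediction (Goddard et al., 2022) and for regular invariant subspace models (Zhou et al., 2026). All of these results concern fully labeled data.

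Jia and Bradic (2026) brought missing outcomes into this framework. They combine EILLS with a bias-corrected imputation, in the manner of Robins et al. (1994) and Angelopoulos et al. (2023), and prove variable selection and error bounds. Their conditions require at least $p$ labels in every environment. It is left open whether unlabeled data can change the order of this requirement.

The semi-supervised literature points both ways. In fixed dimension, the covariate distribution is ancillary in a correct linear model (Chakrabortty and Cai, 2018), and unlabeled causes are often held to be uninformative about a causal mechanism (Schölkopf et al., 2012). Jia and Bradic accordingly attribute the benefit of unlabeled data to nonlinearity. In high dimensions, however, information about the design is known to help in estimating one coefficient or the explained variance of a dense regression (Verzelen and Gassiat, 2018; Kong and Valiant, 2018; Bradic et al., 2022; Chen and Zhang, 2023).

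In this work, we give matching upper and lower bounds for invariance learning as a function of both sample sizes. The table shows the two extremes when the gap $\delta$ lies between $1/p$ and a small constant. Here $\gamma\ge1$ is the penalty level of Jia and Bradic, and $\mathsf s_+$ is the smallest squared nonzero coefficient.

| Setting | Labels per environment for variable selection |
|---|---|
| Jia and Bradic (2026), however large $N$ is | $\gamma^2p/\mathsf s_++\gamma p/\delta$ is sufficient |
| No unlabeled data (this paper) | $\sqrt p\,\delta^{-3/2}$ is necessary, and sufficient once it exceeds $p\log p$ |
| $N\gtrsim p(\log p+1/\delta)$ (this paper) | $\delta^{-1}\log p+\delta^{-2}$ is necessary and sufficient |

Between these extremes the two kinds of data trade multiplicatively: doubling $N$ halves the number of labels needed. The reason is that spurious variables can shift the regression coefficients in only a few directions, and the covariate distributions determine those directions. Unlabeled data locate the directions, and labels are needed only to measure the shift along them.

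Our estimator uses marginal screening (Fan and Lv, 2008) and a stochastic Neumann series for an inverse matrix (Agarwal et al., 2017). Its sample splitting and its main error term resemble those of regression with many weak instruments (Angrist and Krueger, 1995; Chao and Swanson, 2005). The idea of encoding combinatorial constraints in invariant sets is due to Gu et al. (2025), who use it for computational hardness. We encode a code of Gallager (1963), with a gap that holds for all variable subsets, and use it for a statistical lower bound.

Section 2 sets up the problem and Section 3 reviews the existing guarantee. Section 4 constructs the estimator, Section 5 states the results, and Section 6 discusses their scope. Proofs are in the Supplementary Materials.

## 2 Background

### 2.1 Notation

We write $[p]=\{1,\dots,p\}$, with $p\ge2$. Subvectors and submatrices are $x_S$, $A_{S,T}$ and $A_S=A_{S,S}$. The indicator vector of $S$ is $\mathbf 1_S$. The Euclidean and spectral norms are $\|\cdot\|$, and $P_{\mathcal U}$ is the orthogonal projection onto a subspace $\mathcal U$. The sub-Gaussian norm is $\|\cdot\|_{\psi_2}$; for a vector it is the supremum over unit linear functionals.

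The number of environments $K\ge2$ and a regularity constant $\kappa\ge6$ are fixed. The symbols $c,C$ denote positive constants that depend only on $(K,\kappa)$ and may change between lines. The relations $\lesssim$ and $\asymp$ hide such constants.

### 2.2 Data Generating Process

In environment $e\in[K]$, the pair $(x^{(e)},y^{(e)})\in\mathbb R^p\times\mathbb R$ satisfies

$$
y^{(e)}=\beta^{*\top}x^{(e)}+\varepsilon^{(e)},\qquad \mathbb E[\varepsilon^{(e)}\mid x^{(e)}_{S^*}]=0,\qquad S^*=\operatorname{supp}(\beta^*). \tag{1}
$$

The distributions may otherwise differ arbitrarily. This covers structural equation models in which $y$ is linear in its parents $x_{S^*}$ and the covariate mechanisms vary across environments. Define

$$
\Sigma^{(e)}=\mathbb E[x^{(e)}x^{(e)\top}],\quad \Theta^{(e)}=(\Sigma^{(e)})^{-1},\quad u^{(e)}=\mathbb E[x^{(e)}y^{(e)}],\quad b^{*(e)}=\mathbb E[x^{(e)}\varepsilon^{(e)}].
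$$

The set of *spurious variables* is

$$
G=\{j: b_j^{*(e)}\ne0\text{ for some }e\}.
$$

Let $\beta^{(e,S)}\in\mathbb R^p$ be the population least squares coefficient in environment $e$ among vectors supported on $S$. The heterogeneity of $S$ and the *gap* are

$$
\bar{\mathrm d}_S=\min_{\beta}\frac1K\sum_{e}\|\beta^{(e,S)}-\beta\|^2,\qquad \mathsf s_-=\min_{S:\,S\cap G\neq\emptyset}\bar{\mathrm d}_S,
$$

with $\mathsf s_-=\infty$ if $G$ is empty. A set $\widehat S$ has the *variable selection property* if

$$
S^*\subseteq\widehat S\subseteq G^c. \tag{2}
$$

### 2.3 Missing Outcomes

Each environment supplies $N$ observations, of which $n\le N$ are labeled. Outcomes are missing completely at random. The case $n=N$ is the supervised problem.

### 2.4 Imputation

A deterministic imputation function $\widehat h^{(e)}$ may be supplied for each environment. We measure its error, including any bias, by a number $\nu\in(0,1]$, defined in Condition 3. The effective number of labels is

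$$
n_{\rm eff}=\big(\nu^2/n+1/N\big)^{-1}.
$$

Without an imputation model we take $\widehat h^{(e)}=0$ and $\nu=1$, so that $n_{\rm eff}\asymp n$.

## 3 Preliminary: A Review of Imputation-Adjusted Invariance Learning

With environment weights $\omega^{(e)}$, the population EILLS objective is

$$
\sum_e\omega^{(e)}\,\mathbb E\big(y^{(e)}-\beta^\top x^{(e)}\big)^2+\gamma\sum_e\omega^{(e)}\big\|(u^{(e)}-\Sigma^{(e)}\beta)_{\operatorname{supp}(\beta)}\big\|^2 .
$$

Jia and Bradic (2026) replace its moments by imputation-adjusted estimates and minimize over $\beta$. Let $\mathsf s_+=\min_{j\in S^*}|\beta_j^*|^2$. For fixed $K$ and a high missing ratio, their Theorem 2 gives variable selection when $\gamma\ge1$ exceeds an identification threshold and

$$
n\gtrsim \gamma^2p\,(1+1/\mathsf s_+)+\gamma p/\mathsf s_-. \tag{3}
$$

This requirement does not improve as $N$ grows.

Their statement uses the pooled set $G_\omega=\{j:\sum_e\omega^{(e)}b_j^{*(e)}\ne0\}$ in place of $G$. The two sets agree unless the correlations cancel exactly, and so they agree for almost every choice of weights. Fixed positive weights change $\bar{\mathrm d}_S$ only by a constant factor. We work with $G$, and Proposition 1 shows that this choice is necessary for our result.

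## 4 Methodology

We stack the vectors $u^{(e)}$ and $b^{*(e)}$ into $u,b^*\in\mathbb R^{Kp}$ and let $\Theta$ be block diagonal with blocks $\Theta^{(e)}$. Model (1) gives

$$
\Theta(u-b^*)=(\beta^*,\dots,\beta^*). \tag{4}
$$

Thus the environment-specific regressions $\Theta u$ depart from a common vector only along the columns of $\Theta$ indexed by $G$. These columns can be estimated without labels.

We split each environment into four disjoint parts, numbered $0,1,2,3$. Each has $\lfloor N/4\rfloor$ observations, of which $\lfloor n/4\rfloor$ are used as labeled.

### 4.1 Bias Corrected Moment Estimators

From part 3 we compute the usual augmented estimator

$$
\widehat u^{(e)}=\widehat{\mathbb E}_{\rm all}\big[x\,\widehat h^{(e)}(x)\big]+\widehat{\mathbb E}_{\rm labeled}\big[x\{y-\widehat h^{(e)}(x)\}\big].
$$

The same formula on part 0 gives $\widetilde u^{(e)}$.

The inverse sample covariance can have bias of order $p/N$, which we avoid as follows. Let $L=\lceil\kappa^2\log N\rceil$. Within one part, take disjoint batches of sizes

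$$
N_i=\lfloor N/(32i^2)\rfloor+\lfloor N/(32L)\rfloor,\qquad i\in[L],
$$

with sample second-moment matrices $\widehat\Sigma_i$. Set $M_L=0$ and iterate

$$
M_{i-1}=M_i+\frac1{2\kappa}\big(I-\widehat\Sigma_iM_i\big),\qquad i=L,\dots,1. \tag{5}
$$

The estimate is $M_0$. Applying this to parts 1 and 2 of each environment gives two independent block diagonal estimators $\widehat\Theta_1,\widehat\Theta_2$ of $\Theta$.

### 4.2 Cross-Fitted Empirical Objective $\widehat{\mathrm Q}(T,b)$

Let $\Lambda_S$ be the orthogonal projection of $\mathbb R^{Kp}$ onto $\{(\beta,\dots,\beta):\operatorname{supp}(\beta)\subseteq S\}$. For a candidate spurious set $T$, put

$$
\mathcal V_T=\{b\in\mathbb R^{Kp}:\operatorname{supp}(b^{(e)})\subseteq T\text{ for all }e\},\qquad \mathcal B_T=\{b\in\mathcal V_T:\|b\|^2\le K\kappa^3\}.
$$

We measure the failure of (4) by

$$
\mathrm Q(T,b)=\|(I-\Lambda_{T^c})\Theta(u-b)\|^2
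$$

and use the empirical version

$$
\widehat{\mathrm Q}(T,b)=\big\langle\widehat\Theta_1(\widehat u-b),\,(I-\Lambda_{T^c})\widehat\Theta_2(\widehat u-b)\big\rangle,\qquad \widehat{\mathrm Q}(T)=\min_{b\in\mathcal B_T}\widehat{\mathrm Q}(T,b).
$$

When $n\ll p$, the error in $\widehat{\mathrm Q}$ is large. Almost all of it is the same for every $(T,b)$, however, so differences between candidates remain accurate.

### 4.3 Screening, Selection and Refitting

Given a target gap $\delta$, the procedure has three steps.

1. **Screen.** Let $D=\{j:\max_e|\widetilde u^{(e)}_j|\ge\sqrt\delta/(2\kappa)\}$.
2. **Select.** Accept $T\subseteq D$ if $\widehat{\mathrm Q}(T)\le\min_{T'\subseteq D}\widehat{\mathrm Q}(T')+\delta/(8\kappa^2)$. Let $\widehat G$ be the intersection of the accepted sets, and let $\widehat S=\widehat G^c$.
3. **Refit.** Run (5) on part 1 using only the covariates in $\widehat S$, obtaining $\widehat\Theta^{(e,\widehat S)}$. Set $\widehat\beta_{\widehat S}=K^{-1}\sum_e\widehat\Theta^{(e,\widehat S)}\widehat u^{(e)}_{\widehat S}$ and $\widehat\beta_{\widehat G}=0$.

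Screening only limits which variables can be declared spurious. The other variables stay in the objective, where they act as instruments.

## 5 Theory

We use the following conditions, with $0<\delta\le\nu^2\le1$.

**Condition 1.** Observations are i.i.d. within each environment, independent across environments, and satisfy (1).

**Condition 2.** For every $e$, $\kappa^{-1}I\preceq\Sigma^{(e)}\preceq\kappa I$.

**Condition 3.** For every $e$, $\|x^{(e)}\|_{\psi_2}\le\kappa$, $\|y^{(e)}\|_{\psi_2}\le\kappa$ and $\|\widehat h^{(e)}(x^{(e)})-y^{(e)}\|_{\psi_2}\le\kappa\nu$.

**Condition 4.** The gap satisfies $\mathsf s_-\ge\delta$.

Let $\mathcal P(\delta,\nu)$ be the class of distributions and imputation functions satisfying these conditions. They differ from those of Jia and Bradic in two respects. We use $G$ in place of $G_\omega$, and we bound the scale of $y$, which amounts to adding $\|\beta^*\|\lesssim1$. The vector $\beta^*$ may be dense, and its entries may be arbitrarily small.

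**Lemma 1 (Population separation).** *Under Conditions 1–4:*

1. *$b^*\in\mathcal B_G$, $\mathrm Q(G,b^*)=0$ and $\|u\|^2\le K\kappa^3$.*
2. *If $G\not\subseteq T$, then $\mathrm Q(T,b)\ge\delta/\kappa^2$ for every $b\in\mathcal V_T$.*
3. *If $j\in G$, then $\max_e|u_j^{(e)}|\ge\sqrt\delta/\kappa$.*

Parts 1 and 3 show that the gap itself forces $|G|\lesssim g$, where

$$
g=\min\{p,1/\delta\}.
$$

### 5.1 High Probability Bounds for the Key Quantities

**Lemma 2 (Moment estimators).** *Assume Conditions 1–3. Let $t\ge1$, and let $\mathcal U,\mathcal W\subseteq\mathbb R^{Kp}$ be fixed subspaces of dimension at most $k$. Each bound below holds with probability at least $1-Ce^{-t}$.*

*(a) If $n\ge C(k+t)$, then $\|P_{\mathcal U}(\widehat u-u)\|\le C\sqrt{(k+t)/n_{\rm eff}}$. The same holds for $\widetilde u$.*

*(b) If $N\ge C(p+t)\log N$, then $\|P_{\mathcal U}(\widehat\Theta_j-\Theta)P_{\mathcal W}\|\le C\sqrt{(k+t)/N}$ for $j=1,2$.*

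Our sample size requirement is, for $t\ge1$ and a sufficiently large constant $C_1$,

$$
N\ge C_1(p+t)\log N,\qquad n_{\rm eff}\ge C_1\Big\{\frac{\log p}{\delta}+\frac{g+t}{\delta}\Big(1+\frac{p+t}{N\delta}\Big)\Big\}. \tag{6}
$$

**Lemma 3 (Empirical objective).** *Assume Conditions 1–4 and (6). With probability at least $1-Ce^{-t}$, we have $G\subseteq D$ and $|D|\le Cg$, and there is a number $\Xi$ such that*

$$
\big|\widehat{\mathrm Q}(T,b)-\Xi-\mathrm Q(T,b)\big|\le\frac12\mathrm Q(T,b)+C\Bigg\{\frac{g+t}{n_{\rm eff}}+\sqrt{\frac{(g+t)(p+t)}{n_{\rm eff}\,N}}\Bigg\}
$$

*for all $T\subseteq D$ and $b\in\mathcal B_T$. The constant $C$ does not depend on $C_1$.*

The last term is the product of the label error in $O(g)$ directions and the error in locating those directions.

### 5.2 Non-asymptotic Variable Selection Property

**Theorem 1.** *Under Conditions 1–4 and (6),*

$$
\mathbb P(\widehat G=G)\ge1-Ce^{-t}.
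$$

*In particular, $\widehat S$ has the variable selection property (2) with this probability.*

Unlike (3), requirement (6) involves neither $\gamma$ nor $\mathsf s_+$, and it allows $n\ll p$. The true gap need not be known: the classes $\mathcal P(\delta,\nu)$ are nested, so one can use the smallest $\delta$ satisfying (6).

Each $\widehat{\mathrm Q}(T)$ is the minimum of a quadratic over a ball, which is a tractable trust-region problem (Moré and Sorensen, 1983). With high probability there are at most $2^{C/\delta}$ such problems. For a fixed gap, the procedure therefore runs in time polynomial in $p$ and $N$.

### 5.3 Non-asymptotic Error Bounds

**Theorem 2.** *Under Conditions 1–4 and (6), with probability at least $1-Ce^{-t}$,*

$$
\|\widehat\beta-\beta^*\|_\infty\le C\sqrt{\frac{\log p+t}{n_{\rm eff}}}.
$$

*If also $n\ge C_1(p+t)$, then with probability at least $1-Ce^{-t}$,*

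$$
\|\widehat\beta-\beta^*\|\le C\sqrt{\frac{|G^c|+t}{n_{\rm eff}}}.
$$

### 5.4 Matching Lower Bounds

Define

$$
\Psi=\frac{\log p}{\delta}+\frac g\delta\Big(1+\frac p{N\delta}\Big).
$$

**Theorem 3.** *Let $p\ge C$, $\delta\le c\nu^2$ and $n\le N$.*

*(a) If any procedure satisfies (2) with probability at least $0.9$ for every Gaussian member of $\mathcal P(\delta,\nu)$, then $n\ge c\nu^2\Psi$.*

*(b) Let $0<\epsilon\le c\nu$. If any estimator has $\ell_2$ error at most $\epsilon$ with probability at least $0.9$ for every such member, then $n\ge c\nu^2(\Psi+p/\epsilon^2)$.*

The hard instances are linear Gaussian structural equation models, and they satisfy $G=G_\omega$ for all positive weights. Hence Theorem 3 also holds under the pooled definition.

When $n\le\nu^2N$ we have $n_{\rm eff}\asymp n/\nu^2$. Taking $t$ to be a large constant in Theorems 1 and 2 then gives our main conclusion.

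**Corollary 1 (Optimal number of labels).** *Let $p\ge C$, $\delta\le c\nu^2$, $N\ge Cp\log p$ and $n\le\nu^2N$. The last condition is automatic without an imputation model. Up to constant factors, the number of labels per environment that is necessary and sufficient over $\mathcal P(\delta,\nu)$ is*

- *$\nu^2\Psi$ for variable selection;*
- *$\nu^2(\Psi+p/\epsilon^2)$ for estimation to $\ell_2$ accuracy $\epsilon\le c\nu$.*

We draw four consequences, taking $\nu=1$ in the first three.

First, the gain from unlabeled data can be exponential. For a small fixed $\delta$, order $\log p$ labels suffice when $N\gtrsim p\log p$. Setting $N=n$ in Theorem 3 shows that a supervised procedure needs $n\gtrsim\sqrt p$.

Second, estimation also benefits. For $\delta=p^{-1/2}$ and a small fixed accuracy, the optimal number of labels is of order $p^{5/4}$ without unlabeled data and of order $p$ when $N\gtrsim p^{3/2}$.

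Third, the benefit saturates once $N\gtrsim p(\log p+1/\delta)$. When $\delta\lesssim1/p$ there is no benefit in order, since $n\asymp p/\delta$ is required in either case.

Fourth, in the range of Corollary 1, imputation and unlabeled data act separately. An imputation model multiplies the requirement by $\nu^2$, and no way of using it does better over the class.

Finally, we show that exact cancellation must be excluded.

**Proposition 1.** *Let $K=2$, $\nu=1$, $p\ge C$ and $\delta\le c$. Replace $G$ by the equally weighted pooled set $G_\omega$ in Condition 4 and in (2). Then any procedure that satisfies (2) with probability at least $0.9$ throughout the resulting class needs $n\ge c\sqrt p/\delta$, whatever the value of $N$.*

## 6 Conclusion

We have determined the rate at which unlabeled observations replace labels in linear invariance learning. Their value does not depend on nonlinearity or on a good imputation model. They reveal the directions in which a spurious variable can disturb invariance.

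Several questions remain. Our constants depend on the number of environments, and the procedure uses a known bound $\kappa$. The lower bound holds for every $N$, but the upper bound needs $N\gtrsim p\log p$. Without imputation, Theorem 3 shows that this is necessary when $\delta\lesssim(p\log^2p)^{-1/3}$. For larger gaps we do not determine the optimal rate below that sample size. We also do not treat missingness that depends on the data.

---

# Supplementary Materials

Section A lists standard facts, Section B proves two lemmas for the lower bound, and Section C proves the results of Section 5.

## A Preliminaries

Facts 1 and 2 follow from standard results in Vershynin (2018). Fact 1 is Bernstein's inequality combined with $1/4$-nets of two spheres.

**Fact 1.** Let $a\in\mathbb R^k$ and $a'\in\mathbb R^{k'}$ be possibly dependent random vectors with sub-Gaussian norms at most one. Let $t\ge1$ and $M\ge k+k'+t$. The average of $M$ independent copies of $aa'^\top$ is within $C\sqrt{(k+k'+t)/M}$ of its mean in spectral norm, with probability at least $1-e^{-t}$.

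**Fact 2.** An $m\times q$ standard Gaussian matrix with $q\le m$ has norm at most $3\sqrt m$ with probability at least $1-e^{-m/2}$. For $m$ i.i.d. points in $\mathbb R^q$, the expected supremum over all slabs of the absolute difference between empirical and true probability is at most $C\sqrt{q/m}$. The latter holds because slabs have VC dimension $O(q)$.

**Fact 3 (Fano's inequality).** Suppose a rule identifies $J\in\mathcal J$ from data with law $\mathbb P_J$, with probability at least $0.8$ for every $J$. Then for any law $\mathbb P'$,

$$
\max_J\mathrm{KL}(\mathbb P_J\,\|\,\mathbb P')\ge0.8\log|\mathcal J|-\log2.
$$

**Fact 4 (Gallager, 1963, Chapter 2).** There is $c_0\in(0,1)$ with the following property. For every sufficiently large multiple $q$ of $48$, some binary $(q/16)\times q$ matrix has three ones per column, $48$ ones per row, and no nonzero kernel vector over $\mathbb F_2$ of weight less than $c_0q$.

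## B Technical Lemmas

**Lemma 4 (A code over the integers).** *For every sufficiently large multiple $q$ of $48$, there are an integer matrix $H$ with $q$ columns and a family $\mathcal J$ of nonempty subsets of $[q]$, all of the same size, such that:*

1. *$\|H\|^2\le144$.*
2. *If $S\ne S'$ and $H\mathbf 1_S=H\mathbf 1_{S'}$, then $|S\triangle S'|\ge c_0q$.*
3. *$|\mathcal J|\ge2^{q/2}$, and $H\mathbf 1_J=0$ for every $J\in\mathcal J$.*

*Proof.* Attach independent random signs to the nonzero entries of the matrix in Fact 4. Part 1 follows from the absolute row and column sums. Part 2 follows by reduction modulo two.

The binary code has at least $2^{q-q/16}$ words. A word meets each row in an even number $2k\le48$ of positions. The signs there sum to zero with probability $\binom{2k}{k}4^{-k}\ge1/10$, independently across rows. So the expected number of sets with $H\mathbf 1_J=0$ is at least $2^q20^{-q/16}\ge2^{0.7q}$.

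Fix signs attaining this number. Discard the empty set and keep the most common size. At least $(2^{0.7q}-1)/q\ge2^{q/2}$ sets remain. ∎

**Lemma 5 (Spread of a Gaussian matrix).** *Let $A\in\mathbb R^{m\times q}$ have i.i.d. $\mathcal N(0,\alpha/m)$ entries, with $q/m$ sufficiently small. With probability at least $0.98$, we have $\|A\|\le3\sqrt\alpha$ and*

$$
\|(Av+s\mathbf 1)_R\|^2\ge c_0^3\,\alpha\|v\|^2/256
$$

*for all $v\in\mathbb R^q$, $s\in\mathbb R$ and $R\subseteq[m]$ with $|R|\ge c_0m/2$.*

*Proof.* The norm bound is in Fact 2. Write the rows of $A$ as $\sqrt{\alpha/m}\,a_i^\top$, with $a_i$ standard Gaussian. A slab of half-width $c_0/8$ has Gaussian measure at most $c_0/8$. By Fact 2 and Markov's inequality, with probability at least $0.99$ every such slab contains at most $c_0m/4$ of the $a_i$. Hence at least $c_0m/4$ indices $i\in R$ satisfy

$$
|(Av)_i+s|\ge(c_0/8)\sqrt{\alpha/m}\,\|v\|.
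$$

Summing the squares proves the claim. ∎

## C Proofs for Non-asymptotic Results

### C.1 Proof of Lemma 1

By (1), $\varepsilon^{(e)}$ is the least squares residual of $y^{(e)}$ on $x_{S^*}^{(e)}$. Thus $\mathbb E(\varepsilon^{(e)})^2\le\mathbb E(y^{(e)})^2\le\kappa^2$. Cauchy–Schwarz gives $\|u^{(e)}\|^2\le\kappa^3$ and $\|b^{*(e)}\|^2\le\kappa^3$. Since $S^*\subseteq G^c$, identity (4) gives $\mathrm Q(G,b^*)=0$.

For part 2, put $S=T^c$. The blocks of $(I-\Lambda_S)\Theta(u-b)$ are

$$
\Theta^{(e)}(u^{(e)}-b^{(e)})-\beta
$$

for a common $\beta$ supported on $S$. Consider the map $v\mapsto(\Sigma_S^{(e)})^{-1}(\Sigma^{(e)}v)_S$, padded with zeros. It is an orthogonal projection for the inner product defined by $\Sigma^{(e)}$, so its spectral norm is at most $\kappa$. Because $b_S^{(e)}=0$, it sends the displayed block to $\beta^{(e,S)}-\beta$. Since $S$ meets $G$,

$$
\kappa^2\mathrm Q(T,b)\ge\sum_e\|\beta^{(e,S)}-\beta\|^2\ge\bar{\mathrm d}_S\ge\delta.
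$$

For part 3, we have $\delta\le\bar{\mathrm d}_{\{j\}}\le\max_e(u_j^{(e)}/\Sigma_{jj}^{(e)})^2\le\kappa^2\max_e(u_j^{(e)})^2$. ∎

### C.2 Proof of Lemma 2

A subspace of $\mathbb R^{Kp}$ lies in the direct sum of its $K$ block projections, each of dimension at most $\min\{k,p\}$. It therefore suffices to treat one environment.

For (a), apply Fact 1 to each of the two averages defining $\widehat u$. Their means sum to $u$, and the scalar factors have sub-Gaussian norms at most $2\kappa$ and $\kappa\nu$.

For (b), put $R=I-\Sigma/(2\kappa)$. Then $\|R\|\le\rho:=1-1/(2\kappa^2)$ and $\rho^L\le N^{-1/2}$. Unrolling (5) gives

$$
M_0-\Theta=-R^L\Theta+\frac1{2\kappa}\sum_{i=1}^LR^{i-1}(\Sigma-\widehat\Sigma_i)M_i. \tag{7}
$$

Let $t_i=t+2\log i$, so that $\sum_ie^{-t_i}\le2e^{-t}$. The assumption on $N$ ensures both $N_i\ge C(p+t_i)$ and $N_i\ge N/(32i^2)$.

By Fact 1, with probability at least $1-2e^{-t}$ every $\widehat\Sigma_i$ has spectrum in $[1/(2\kappa),2\kappa]$. On this event,

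$$
\|M_{i-1}\|\le\Big(1-\frac1{4\kappa^2}\Big)\|M_i\|+\frac1{2\kappa},
$$

so $\|M_i\|\le2\kappa$ for all $i$.

The matrix $M_i$ is independent of batch $i$. Applying Fact 1 conditionally on $M_i$ gives, with probability at least $1-e^{-t_i}$,

$$
\|P_{\mathcal U}R^{i-1}(\Sigma-\widehat\Sigma_i)M_iP_{\mathcal W}\|\le C\rho^{i-1}\|M_i\|\,i\sqrt{(k+t_i)/N}.
$$

Insert these bounds in (7) and use $\sum_i\rho^{i-1}i\sqrt{1+2\log i}\le C$. ∎

### C.3 Proof of Lemma 3

Since $n\ge\nu^2n_{\rm eff}\ge\delta n_{\rm eff}$, condition (6) gives $n\ge C_1(\log p+g+t)$. This justifies each use of Lemma 2(a) below.

*Step 1.* SCREENING. Apply Lemma 2(a) to each coordinate, with $t+\log p$ in place of $t$. With probability at least $1-Ce^{-t}$,

$$
\|\widetilde u-u\|_\infty\le\sqrt\delta/(4\kappa).
$$

Lemma 1 then gives $G\subseteq D$. Every $j\in D$ has $\max_e|u^{(e)}_j|\ge\sqrt\delta/(4\kappa)$, so

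$$
|D|\le\min\{p,\,16\kappa^2\|u\|^2/\delta\}\le Cg.
$$

From now on we condition on part 0 and assume this event.

*Step 2.* UPPER BOUND ON THE PROJECTED ERRORS. Write $E_j=\widehat\Theta_j-\Theta$ and $\Pi=I-\Lambda_{[p]}$. For $b\in\mathcal B_D$ define

$$
r(b)=\Theta(u-b),\qquad \zeta_j(b)=\widehat\Theta_j(\widehat u-b)-r(b)=E_j(u-b)+\widehat\Theta_j(\widehat u-u).
$$

Lemma 2(b), applied to the whole space, gives $\|E_j\|\le C\sqrt{(p+t)/N}$ and hence $\|\widehat\Theta_j\|\le C$. Set

$$
\mathcal W=\mathcal V_D+\operatorname{span}\{u\},\qquad \mathcal U_j=\mathcal V_D+\Pi\Theta\mathcal V_D+\Pi E_{3-j}\mathcal V_D.
$$

These subspaces have dimension at most $Cg$.

The subspace $\mathcal U_j$ is independent of $E_j$, so Lemma 2(b) bounds $\|P_{\mathcal U_j}E_jP_{\mathcal W}\|$. The subspace $\widehat\Theta_j^\top\mathcal U_j$ is independent of $\widehat u$, so Lemma 2(a) bounds the projection of $\widehat u-u$ onto it. Also $u-b\in\mathcal W$, $\|u-b\|\le C$ and $n_{\rm eff}\le N$. Therefore, with probability at least $1-Ce^{-t}$,

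$$
\max_{j=1,2}\ \sup_{b\in\mathcal B_D}\|P_{\mathcal U_j}\zeta_j(b)\|\le\eta:=C\sqrt{(g+t)/n_{\rm eff}}. \tag{8}
$$

*Step 3.* EXPANSION. Fix $T\subseteq D$ and $b\in\mathcal B_T$. Put $h=b^*-b\in\mathcal V_D$, so that $\|h\|\le C$. We have $I-\Lambda_{T^c}=\Pi+\Lambda_T$, and the range of $\Lambda_T$ lies in $\mathcal V_D$. By (4),

$$
w:=(I-\Lambda_{T^c})r(b)=\Pi\Theta h+\Lambda_Tr(b)\in\mathcal U_1\cap\mathcal U_2,\qquad\|w\|^2=\mathrm Q(T,b).
$$

Expanding the empirical objective gives

$$
\widehat{\mathrm Q}(T,b)=\|w\|^2+\langle w,\zeta_1(b)+\zeta_2(b)\rangle+\langle\Lambda_T\zeta_1(b),\Lambda_T\zeta_2(b)\rangle+\langle\zeta_1(b),\Pi\zeta_2(b)\rangle.
$$

By (8), the second term has absolute value at most $2\eta\|w\|\le\|w\|^2/2+2\eta^2$. The third has absolute value at most $\eta^2$.

Let $\Xi=\langle\zeta_1(b^*),\Pi\zeta_2(b^*)\rangle$. Since $\zeta_j(b)=\zeta_j(b^*)+E_jh$, the fourth term equals

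$$
\Xi+\langle\zeta_1(b),\Pi E_2h\rangle+\langle\Pi E_1h,\zeta_2(b^*)\rangle.
$$

Here $\Pi E_2h\in\mathcal U_1$ and $\Pi E_1h\in\mathcal U_2$. By (8), each of these two inner products has absolute value at most $C\eta\sqrt{(p+t)/N}$. ∎

### C.4 Proof of Theorem 1

Let $\lambda=\delta/(8\kappa^2)$. For large $C_1$, Lemma 3 and (6) give $|\widehat{\mathrm Q}-\Xi-\mathrm Q|\le\mathrm Q/2+\lambda/2$ for all candidates. With Lemma 1, this yields

$$
\min_{T\subseteq D}\widehat{\mathrm Q}(T)\ge\Xi-\frac\lambda2,\qquad \widehat{\mathrm Q}(G)\le\Xi+\frac\lambda2,\qquad \widehat{\mathrm Q}(T)\ge\Xi+\frac{7\lambda}2\quad\text{if }G\not\subseteq T.
$$

Thus $G$ is accepted and every accepted set contains $G$. Their intersection is $G$. ∎

### C.5 Proof of Theorem 2

On the event $\widehat G=G$, the estimator equals the refit on the deterministic set $S=G^c$, so it suffices to bound that refit. Since $(\Sigma_S^{(e)})^{-1}u_S^{(e)}=\beta_S^*$, its error is the average over $e$ of

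$$
\big\{\widehat\Theta^{(e,S)}-(\Sigma_S^{(e)})^{-1}\big\}u_S^{(e)}+\widehat\Theta^{(e,S)}(\widehat u^{(e)}-u^{(e)})_S.
$$

Lemma 2 also applies to the subvector $x_S$. Arguing as for (8), the projection of this error onto a fixed $k$-dimensional subspace is at most $C\sqrt{(k+t)/n_{\rm eff}}$ with probability at least $1-Ce^{-t}$, provided $n\ge C(k+t)$.

For the first bound, apply this to each coordinate with $t+\log p$ in place of $t$. For the second, apply it to all of $\mathbb R^S$. ∎

### C.6 Proof of Theorem 3

In each construction, environments $3,\dots,K$ have the law of environment 1. Consequently

$$
\bar{\mathrm d}_S=\frac{K-1}{K^2}\|\beta^{(2,S)}-\beta^{(1,S)}\|^2.
$$

A centered Gaussian law satisfies (1) as soon as $\mathbb E[x_{S^*}\varepsilon]=0$. It is then a structural equation model with the ordering $x_{S^*}$, $y$, and the remaining covariates.

Put $\alpha=C_2\delta$. Let $q$ be a multiple of $48$ in $[c_2g/2,\,c_2g]$, and let $m=p-q$. We choose $C_2$ large first. We then choose $c_2$ small, which makes both $\alpha q$ and $q/m$ as small as needed. Finally, we choose the constants in the theorem so that Lemma 4 applies and $\alpha\le\nu^2/10$.

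*Step 1.* THE REFERENCE LAWS. Partition the covariates into $F=[q]$ and $Z=[p]\setminus F$. Take $H$ and $\mathcal J$ from Lemma 4, and extend $H$ by zero columns on $Z$. Let $\pi q$ be the common size of the sets in $\mathcal J$. Define

$$
\mu=\frac{\mathbf 1_F}{\sqrt q}+\frac{\mathbf 1_Z}{\sqrt m},\qquad a=\frac{\mathbf 1_F}{\sqrt q}-\frac{\pi\mathbf 1_Z}{\sqrt m},\qquad W=\frac{H^\top H+aa^\top}{300},\qquad\theta=(I+W)^{-1}\mu.
$$

Then $0\preceq W\preceq I/2$. Write $\mu^S$ for $\mu$ with the coordinates outside $S$ set to zero. For $J\in\mathcal J$, let $\beta^J=\mu^{J\cup Z}$. Since $H\beta^J=0$ and $a^\top\beta^J=0$, we have

$$
W\beta^J=0. \tag{9}
$$

Environment 1 is the same under all hypotheses:

$$
x\sim\mathcal N(0,I),\qquad y\mid x\sim\mathcal N(\mu^\top x,\nu^2).
$$

Environment 2 will be a perturbation of the reference law

$$
x\sim\mathcal N(0,I+W),\qquad y\mid x\sim\mathcal N(\theta^\top x,\nu^2).
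$$

The imputation functions are $\mu^\top x$ and $\theta^\top x$, respectively. By (9), both laws satisfy

$$
\mathbb E[x(y-x^\top\beta^J)]=\mu-\beta^J=\mu^{F\setminus J}. \tag{10}
$$

Thus every set $J\cup Z$ is invariant before the perturbation.

*Step 2.* THE PERTURBATION. Under the reference law, let $Bx_Z=\mathbb E[x_F\mid x_Z]$, and define

$$
z=(I+W_Z)^{-1/2}x_Z,\qquad U=x_F-Bx_Z,\qquad V=y-\theta^\top x.
$$

This is a fixed invertible linear change of variables. Under the reference law, $z\sim\mathcal N(0,I_m)$ is independent of $(U,V)\sim\mathcal N(0,\Omega)$, where $\Omega=\operatorname{diag}(\Gamma,\nu^2)$ and $\Gamma\succeq I$.

Put $f_J=(\beta^J-\theta)_F$ and $\Phi_J=[\,I_q\ \ f_J\,]\in\mathbb R^{q\times(q+1)}$. By (9), $\theta-\beta^J=(I+W)^{-1}\mu^{F\setminus J}$, so $\|f_J\|\le1$. Hence

$$
\alpha\Phi_J^\top\Phi_J\preceq\varrho\,\Omega,\qquad\varrho:=2\alpha/\nu^2\le1/5. \tag{11}
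$$

Also by (9), $\theta^\top\beta^J=\mu^\top\beta^J=\|\beta^J\|^2=1+\pi$. So $\|\beta^J-\theta\|$ does not depend on $J$. Neither does $(\beta^J-\theta)_Z$. It follows that $\|f_J\|$ is the same for all $J$.

For $A\in\mathbb R^{m\times q}$, define environment 2 under hypothesis $(J,A)$ by

$$
z\sim\mathcal N(0,I_m),\qquad (U,V)=\Phi_J^\top A^\top z+\xi,\qquad \xi\sim\mathcal N(0,\Omega-\alpha\Phi_J^\top\Phi_J), \tag{12}
$$

with $\xi$ independent of $z$. Replacing $A^\top z$ by an independent $\mathcal N(0,\alpha I_q)$ vector $s$ recovers the reference law. We couple the two laws in this way.

The residual $\varepsilon=y-x^\top\beta^J$ equals $V-f_J^\top U$ plus a linear function of $z$. The shift $A^\top z$ or $s$ cancels in $V-f_J^\top U$, so $\varepsilon$ is the same random variable under both laws. It is independent of $s$, and it is uncorrelated with $z$ by (10). Therefore (10) also holds under $(J,A)$. The model thus satisfies (1) with

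$$
\beta^*=\beta^J,\qquad G=F\setminus J,\qquad S^*=G^c=J\cup Z.
$$

Call $A$ *good* if it satisfies the conclusion of Lemma 5. The coupled covariates differ by $A^\top z-s$ on $F$, and for good $A$ this difference has covariance at most $10\alpha I$. Hence

$$
\|\Sigma^{(2)}-I-W\|\le C\sqrt\alpha,\qquad I/2\preceq\Sigma^{(2)}\preceq2I. \tag{13}
$$

Moreover, $\operatorname{Var}(V)\le\nu^2+9\alpha\le2\nu^2$ and $\|\theta\|^2\le\|\mu\|^2=2$. These bounds give Conditions 2 and 3.

*Step 3.* LOWER BOUND ON THE GAP. Let $A$ be good, and let $S$ meet $G$. Then $S\cap F$ is nonempty and differs from $J$. Put $v=\beta^J-\mu^S$, so that $\|v\|^2\le2$. We have $\beta^{(1,S)}=\mu^S$ and $u^{(2)}=\mu-\beta^J+\Sigma^{(2)}\beta^J$. Therefore

$$
\Sigma_S^{(2)}\big(\beta^{(2,S)}-\beta^{(1,S)}\big)_S=\big((\Sigma^{(2)}-I)v\big)_S=:r.
$$

It suffices to show $\|r\|^2\ge c\alpha$ with $c$ independent of $C_2$. A large $C_2$ then gives $\bar{\mathrm d}_S\ge\delta$. Let

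$$
\phi=a^\top\mu^S=|S\cap F|/q-\pi|S\cap Z|/m.
$$

*Case 1: $|\phi|\ge c_0/2$.* Since $(\mu^S)^\top W\mu^S\ge\phi^2/300$ and $\|\mu^S\|\le\sqrt2$, we have $\|(W\mu^S)_S\|\ge c$.

*Case 2: $|\phi|<c_0/2$ and $H\mathbf 1_S\ne0$.* The integers $(H^\top H\mathbf 1_S)_j$, for $j\in S\cap F$, sum to $\|H\mathbf 1_S\|^2>0$. One of them is therefore at least one. For that $j$,

$$
(W\mu^S)_j=\frac{(H^\top H\mathbf 1_S)_j+\phi}{300\sqrt q}\ge\frac1{600\sqrt q}.
$$

In Cases 1 and 2, use $Wv=-W\mu^S$ and (13) to obtain

$$
\|r\|\ge c/\sqrt q-C\sqrt\alpha\ge\sqrt\alpha,
$$

where the last step holds because $\alpha q$ is small.

*Case 3: $|\phi|<c_0/2$ and $H\mathbf 1_S=0$.* Lemma 4, applied to $S\cap F$ and $\emptyset$, gives $|S\cap F|\ge c_0q$. The bound on $\phi$ then forces $|S\cap Z|\ge c_0m/2$. Lemma 4, applied to $S\cap F$ and $J$, gives $\|v_F\|^2\ge c_0$. From (12),

$$
\big((\Sigma^{(2)}-I)v\big)_Z=(Wv)_Z+(I+W_Z)^{1/2}Av_F.
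$$

The vector $(Wv)_Z$ is constant, and $(I+W_Z)^{1/2}-I$ is a multiple of $\mathbf 1\mathbf 1^\top$. So the right side is $Av_F$ plus a constant vector. Lemma 5 with $R=S\cap Z$ gives $\|r\|^2\ge c_0^4\alpha/256$.

Thus hypothesis $(J,A)$ belongs to $\mathcal P(\delta,\nu)$ for every $J\in\mathcal J$ and every good $A$.

*Step 4.* UPPER BOUND ON THE INFORMATION. Draw $A$ with i.i.d. $\mathcal N(0,\alpha/m)$ entries, and let $\mathbb P_J$ be the resulting mixture law of the data.

Property (2) determines $J$, because $S^*=G^c$. So does an estimate with error below $\sqrt{c_0}/2$, because $\|\beta^J-\beta^{J'}\|^2\ge c_0$ for $J\ne J'$. In either part of the theorem, $J$ is therefore recovered under $\mathbb P_J$ with probability at least $0.9\times0.98>0.8$.

Only environment 2 depends on $J$. Its data are the matrix $\mathbf Z\in\mathbb R^{N\times m}$ with rows $z_i^\top$, together with $\mathbf U=(U_i)_{i\le N}$ and $\mathbf V=(V_i)_{i\le n}$. Given $\mathbf Z$, the full array $(U_i,V_i)_{i\le N}$ is centered Gaussian with covariance

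$$
I_N\otimes\Omega+\Delta\otimes\Phi_J^\top\Phi_J,\qquad\Delta=\alpha\big(\mathbf Z\mathbf Z^\top/m-I_N\big). \tag{14}
$$

Denote the covariance blocks of $(\mathbf U,\mathbf V)$ by $\mathsf M_U,\mathsf M_V,\mathsf M_{UV}$. They are

$$
\mathsf M_U=I_N\otimes\Gamma+\Delta\otimes I_q,\qquad \mathsf M_V=\nu^2I_n+\|f_J\|^2\Delta_{[n]},\qquad \mathsf M_{UV}=\Delta_{[N],[n]}\otimes f_J.
$$

Neither $\mathsf M_U$ nor $\mathsf M_V$ depends on $J$. Let $\mathbb P'$ be the law under which $\mathbf U$ and $\mathbf V$ have these marginals and are independent given $\mathbf Z$. Then

$$
\mathrm{KL}(\mathbb P_J\|\mathbb P')=\tfrac12\,\mathbb E\big[\log\det\mathsf M_V-\log\det\mathsf M_{V|U}\big],
$$

where $\mathsf M_{V|U}=\mathsf M_V-\mathsf M_{UV}^\top\mathsf M_U^{-1}\mathsf M_{UV}$.

Since $\Delta\succeq-\alpha I$, inequality (11) shows that (14) dominates $(1-\varrho)I_N\otimes\Omega$. Principal submatrices and Schur complements preserve this order. Hence

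$$
\mathsf M_U\succeq(1-\varrho)I,\qquad\mathsf M_{V|U}\succeq(1-\varrho)\nu^2I.
$$

We now bound the divergence in two ways. First, $\mathbb E\,\mathsf M_V=\nu^2I_n$, so concavity of $\log\det$ gives

$$
\mathrm{KL}(\mathbb P_J\|\mathbb P')\le-\frac n2\log(1-\varrho)\le\frac{2n\alpha}{\nu^2}.
$$

Second, bounding the log determinant by a trace gives

$$
\mathrm{KL}(\mathbb P_J\|\mathbb P')\le\frac12\,\mathbb E\operatorname{tr}\big(\mathsf M_{V|U}^{-1}\mathsf M_{UV}^\top\mathsf M_U^{-1}\mathsf M_{UV}\big)\le\frac2{\nu^2}\,\mathbb E\sum_{i\le N,\,k\le n}\Delta_{ik}^2=\frac{2\alpha^2n(N+1)}{\nu^2m}.
$$

The last equality uses $\mathbb E\Delta_{ik}^2=\alpha^2/m$ for $i\ne k$ and $\mathbb E\Delta_{ii}^2=2\alpha^2/m$.

By Fact 3 and $|\mathcal J|\ge2^{q/2}$, both upper bounds must be at least $cq$. Since $q\asymp g$, $m\asymp p$ and $\alpha\asymp\delta$,

$$
n\ge c\nu^2\,\frac g\delta\Big(1+\frac p{N\delta}\Big). \tag{15}
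$$

*Step 5.* THE REMAINING TERMS. In this step, $x\sim\mathcal N(0,I)$ and $\widehat h=0$ in every environment, and $y\mid x$ is Gaussian with variance $\nu^2$. The unlabeled data then carry no information. The comparison law in Fact 3 has regression function zero.

For (a), fix $j\in[p]$ and let $\beta^*=\sqrt{\delta/p}\,\mathbf 1_{[p]\setminus\{j\}}$. Take the regression function $x^\top\beta^*$ in environment 1 and $x^\top\beta^*+K\sqrt\delta\,x_j$ in environment 2. Then $G=\{j\}$, $S^*=G^c$, and $\bar{\mathrm d}_S\ge\delta$ whenever $j\in S$. Since $\delta\le c\nu^2$, the model lies in $\mathcal P(\delta,\nu)$.

Property (2) identifies $j$, and each divergence is at most $Cn\delta/\nu^2$. Fact 3 gives $n\ge c\nu^2\log p/\delta$. Together with (15), this proves (a).

For (b), choose $2^p$ points in the ball of radius $6\epsilon$ at mutual distance at least $3\epsilon$, which is possible by a volume argument. Use each point as the regression coefficient in all environments. Then $G=\emptyset$, and the model lies in the class because $\epsilon\le c\nu$. Each divergence is at most $Cn\epsilon^2/\nu^2$, so Fact 3 gives $n\ge c\nu^2p/\epsilon^2$.

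Finally, either $\log p\le g$ or $1/\delta<\log p$. In both cases $\log p/\delta\le g/\delta+p$. The logarithmic term of $\Psi$ is therefore absorbed by the other terms, and (b) follows. ∎

### C.7 Proof of Proposition 1

Write $x=(x_1,z)$ with $z\in\mathbb R^m$ and $m=p-1$. We may assume $m$ is even, by adding one independent irrelevant covariate if necessary. Take $\widehat h=0$.

Under the null hypothesis, in environment $e\in\{1,2\}$, let $z\sim\mathcal N(0,eI)$ and $y,\xi\sim\mathcal N(0,1)$ be independent, and set

$$
x_1=y+\mathbf 1^\top z/\sqrt m+\xi.
$$

In both environments $\mathbb E[y\mid x]=(x_1-\mathbf 1^\top z/\sqrt m)/2$. Taking this as the invariant regression gives $G_\omega=\emptyset$ and $1\in S^*$.

Let $\alpha=C\delta$ and $h=\sqrt{\alpha/m}\,(\sigma,-\sigma)$, with $\sigma$ uniform on $\{\pm1\}^{m/2}$. Under alternative $h$, change only $\operatorname{Cov}(z,y)$, to $(-1)^eh$. For small $\alpha$ this defines a Gaussian law, and the covariate distributions are unchanged. It satisfies (1) with $\beta^*=0$ and $G_\omega=\{1\}$. Conditions 2 and 3 hold under all hypotheses.

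To check the gap, let $S$ consist of $x_1$ and a set $R$ of coordinates of $z$.

If $|R|\le0.9m$, the coefficient of $x_1$ under the null is $\{2+e(1-|R|/m)\}^{-1}$. It differs between the environments by at least $1/120$, and the alternative changes it by at most $C\sqrt\alpha$.

If $|R|>0.9m$, let $h_R^\circ$ be $h_R$ minus its mean. The component of $\beta^{(e,S)}_R$ orthogonal to $\mathbf 1$ is $(-1)^eh_R^\circ/e$. Since $h_R$ has at least $0.4m$ entries of each sign, $\|h_R^\circ\|^2\ge0.8\alpha$.

In both cases $\bar{\mathrm d}_S\ge\delta$ for suitable constants. A valid procedure must therefore keep $x_1$ under the null and discard it under every alternative.

For centered Gaussian densities $p_0,p_1,p_2$ with covariances $\mathsf S$, $\mathsf S+\Delta_1$, $\mathsf S+\Delta_2$ and small perturbations,

$$
\int\frac{p_1p_2}{p_0}=\det(I-\mathsf S^{-1}\Delta_1\mathsf S^{-1}\Delta_2)^{-1/2}.
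$$

For alternatives $h,h'$ this equals $(1-2h^\top h'/e)^{-1}$, because $h,h'\perp\mathbf 1$ and $\operatorname{Var}(y\mid x)=1/2$ under the null. The chi-square divergence of the mixture from the null thus satisfies

$$
1+\chi^2=\mathbb E_{h,h'}\prod_{e=1}^2\big(1-2h^\top h'/e\big)^{-n}\le\mathbb E_{h,h'}\exp\big(6n|h^\top h'|\big).
$$

The variable $h^\top h'$ is sub-Gaussian with variance proxy $2\alpha^2/m$. If $n\alpha\le c\sqrt m$, then $\chi^2\le0.1$ and the total variation distance is below $0.2$. No test can then have both errors at most $0.1$. Hence $n\ge c\sqrt p/\delta$. ∎
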